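\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Large Discoveries in the Production and Exploration Mean Field Game: Cubic Relaxation Time and a Burgers Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the Cournot mean field game of Ludkovski and Yang takes to become stationary when the fixed size $\delta$ of a discovery is large. The discovery rate is constant, exploration has a positive marginal cost but is profitable, and initial reserves are $\delta$ times a random variable with a fixed continuous, compactly supported density. We prove that, as $\delta\to\infty$, the equilibrium is described by a viscous Burgers equation on a circle, running on the time scale $\delta^3$. This holds uniformly in the horizon, outside initial and terminal layers of length $O(\delta)$. Unless initial reserves are uniform modulo $\delta$, a sufficiently long-lived market passes through order $\delta^2$ exploration booms and busts. Its reserves distribution at a time $t$ outside the two layers is then asymptotically stationary if and only if $t/\delta^3\to\infty$. Approximating the stationary game by the midpoint of a finite-horizon game therefore needs a horizon $T\gg\delta^3$ for such data, although a field lasts only for a time of order $\delta$.
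\end{abstract}

\section{Introduction}

In the commodity market of Ludkovski and Yang \cite{LY}, a continuum of producers extract a resource and search for more of it. Search effort controls the intensity of a point process, and each arrival adds $\delta$ units to the producer's reserves. The price falls linearly with total output. With a constant discovery rate, exploration can balance extraction and the market can be stationary.

To compute the stationary equilibrium, \cite[Section 5.1]{LY} solves the game on $[0,T]$ and reads off the solution at $T/2$. In the example there, with $\delta=1$, the initial transient is short and the choice of $T$ hardly matters. A rigorous justification is left open. We ask how far this method can be pushed. A field is used up in a time proportional to $\delta$, so one might expect a large multiple of $\delta$ to be an adequate horizon. We show that for large discoveries the correct order is $\delta^3$.

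\subsection{Long-time behavior of mean field games}

Convergence of a finite-horizon mean field game (MFG) to a stationary state is known as the turnpike property. Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP1,CLLP2} proved it for monotone couplings. Cirant and Porretta \cite{CP} allow mildly non-monotone couplings, and Cecchin et al.\ \cite{CCDE} give explicit exponential rates for small interactions. These are upper bounds on the relaxation time. They concern non-degenerate diffusions that interact through their states. Here the interaction is through the controls, and the only noise is the timing of discoveries, which the players influence.

Rigorous work on Cournot MFGs, such as \cite{GM,GIN,CLT}, mostly treats Brownian reserves without exploration. Chan and Sircar \cite{CS} compute a stationary equilibrium with exploration. Single-agent models of random discoveries are analyzed in \cite{DP,ESTW}. The asymptotic regime considered in \cite[Section 6]{LY} is that of small, frequent discoveries. We know of no earlier result on the opposite regime.

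Several of our ideas come from elsewhere. Echoes of lumpy investment appear in vintage capital models \cite{BGL}. Caballero and Engel \cite{CE} showed how idiosyncratic shocks spread agents with fixed $(S,s)$ rules uniformly around a circle. For differential equations with a long delay, it is a known device to fold the time axis into a position within the cycle and a cycle count, which produces diffusion on the scale of the cube of the delay \cite{GP,LWY,Koz}. Burgers' equation is a classical limit of locally interacting diffusions \cite{Szn}. In our problem the noise and the interaction both come from forward-looking optimization at an endogenous price, and they must be controlled over arbitrarily many cycles.

\subsection{Summary of Contributions}

We keep the quadratic costs, linear demand and fixed discovery size of \cite{LY}, take a constant discovery rate, and let $\delta\to\infty$. Our assumptions, (A1) and (A2) below, say that exploration has a positive marginal cost but is profitable, and that $X_0/\delta$ has a fixed continuous density with compact support. The strength of the price interaction is not restricted.

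Theorem \ref{thm:main} expresses price, production, discoveries, the proportion of exhausted producers and the reserves distribution through one solution of
\[
\partial_\sigma u=\nu\,\partial_\theta^2u+b\,\partial_\theta(u^2),\qquad \theta\in\R/\mathbb Z .
\]
Here $\sigma$ is proportional to $t/\delta^3$, and $\theta$ makes one turn per field lifetime. The result is uniform in the horizon, apart from layers of length $O(\delta)$ at both ends. The constants $\nu$ and $b$ are given by quadratures and are strictly positive.

For initial reserves that are not uniform modulo $\delta$, Corollary \ref{cor:main} deduces the lower bound $\delta^3$ on the time to stationarity and shows that this order is attained. It also counts the booms and busts. For the parabolic initial profile of \cite{LY}, scaled with $\delta$, it bounds the rate of any exponential turnpike estimate whose prefactor is independent of $\delta$. All errors are $o(1)$ as $\delta\to\infty$. We do not prove convergence as $t\to\infty$ for a fixed $\delta$.

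The exponent has a simple explanation. Each cycle takes a time of order $\delta$ and shifts a producer's schedule by a random amount of order one. Spreading the schedules over a whole cycle takes $\delta^2$ cycles. Meanwhile the price varies by order $1/\delta$, which biases each shift by order $1/\delta$. Over $\delta^2$ cycles this bias is as large as the noise, and it produces the nonlinear term.

Section \ref{sec:model} sets up the game and Section \ref{sec:field} studies the depletion of one field. Section \ref{sec:burgers} states the Burgers limit, and Section \ref{sec:stat} draws the consequences for stationarity. Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Reserves, costs and price}

A producer chooses a production rate $q_t\ge0$ and an exploration effort $a_t\ge0$. Her reserves satisfy
\[
dX_t=-q_t\,dt+\delta\,dN_t,\qquad X_t\ge0,
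\]
where $N$ has intensity $\lambda a_t$. Given the price $p$, she maximizes
\begin{equation}\label{eq:profit}
\E\int_0^Te^{-rt}\Big[p(t)q_t-\kappa_1q_t-\tfrac{\beta_1}{2}q_t^2-\kappa_2a_t-\tfrac{\beta_2}{2}a_t^2\Big]dt .
\end{equation}
As in \cite{LY}, the aggregates of interest are
\[
Q(t)=\E q_t,\quad A(t)=\delta\lambda\,\E a_t,\quad R(t)=\E X_t,\quad \pi(t)=\PP(X_t=0),\quad \eta(t,x)=\PP(X_t\ge x).
\]
We work with the net price $P=p-\kappa_1$ and the intensity $\rho=\lambda a$, and put
\[
\beta=\beta_1,\quad K=\frac{\kappa_2}{\lambda},\quad \gamma=\frac{\beta_2}{\lambda^2},\quad \bar P=L-\kappa_1,\quad Q_*=\frac{\bar P}{1+\beta},\quad P_*=\beta Q_* ,
\]
where $L$ is the intercept of the demand curve $p=L-Q$. Exploration costs $K\rho+\gamma\rho^2/2$. The pair $(P_*,Q_*)$ is the equilibrium with unlimited reserves. We assume throughout:
\begin{itemize}
\item[(A1)] The constants $r,\lambda,\beta_1,\beta_2,\kappa_2>0$ and $L>\kappa_1\ge0$ are fixed, and $P_*^2>2\beta rK$.
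\item[(A2)] $X_0/\delta$ has a fixed density $f$, continuous on $\R$ and supported in $[0,n_0]$ for an integer $n_0$.
\end{itemize}
The inequality in (A1) says that an unlimited field is worth more than the least expected cost of finding one. For the parameters of \cite[Table 1]{LY} it reads $6.0025>0.02$. We write $\TT=\R/\mathbb Z$ and $f^\circ(\theta)=\sum_{j\in\mathbb Z}f(\theta+j)$. Constants $C,c>0$ never depend on $\delta$, $T$ or the equilibrium.

\subsection{Strategies and equilibrium}

A \emph{plan} at $(t_0,x_0)$ is a pair of measurable functions $q,\rho\ge0$ on $[t_0,T]$ with $\int q\le x_0$. It is followed until the next discovery. Its reserves path and survival function are
\[
x(t)=x_0-\int_{t_0}^tq,\qquad S(t)=\exp\Big(-\int_{t_0}^t\rho\Big).
\]
A \emph{strategy} chooses a plan $(q_n,\rho_n)$ at $(\tau_n,X^{(n)})$ for each $n\ge0$, starting from $(0,X_0)$. The plan is measurable with respect to a $\sigma$-field $\G_n$ that contains the past and any private randomization. The next state is given by
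\[
\PP(\tau_{n+1}>t\mid\G_n)=S_n(t)\quad(\tau_n\le t<T),\qquad X^{(n+1)}=x_n(\tau_{n+1})+\delta .
\]
If there is no further discovery, we set $\tau_{n+1}=T$ and keep the second formula as a convention. Controls are bounded by a constant, which may depend on the strategy. This class contains the bounded Markov feedback controls computed in \cite{LY}.

\begin{defn}
An equilibrium is a bounded measurable price $p$ together with a strategy that maximizes \eqref{eq:profit}, such that $p(t)=L-Q(t)$ for almost every $t$. It is stationary if $T=\infty$ and the law of $(X_t,q_t,a_t)$ does not depend on $t$. For a stationary equilibrium, (A2) is not imposed.
\end{defn}

The next statement ensures that our results are not vacuous. It follows from the planner argument of Lucas and Prescott \cite{LP}; see Appendix \ref{app:exist}.

\begin{prop}\label{prop:exist}
Every equilibrium has $P_*\le P\le\bar P$. For $T<\infty$ an equilibrium exists and its price is unique.
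\end{prop}

\section{Depletion of a single field}\label{sec:field}

In this section $T\le\infty$, and $P$ is any measurable function with values in $[P_*,\bar P]$.

\subsection{Optimal plans}

Put $y=P-\beta q$. Since $Pq-\beta q^2/2=(P^2-y^2)/(2\beta)$, the producer minimizes her discounted loss relative to having unlimited reserves. The minimal loss $w$ satisfies Bellman's equation
\begin{equation}\label{eq:bellman}
w(t_0,x_0)=\min_{(q,\rho)}\int_{t_0}^TW\Big[\frac{y^2}{2\beta}+K\rho+\frac{\gamma\rho^2}{2}+\rho\,w(t,x(t)+\delta)\Big]dt,
\qquad W(t)=e^{-r(t-t_0)}S(t).
\end{equation}
A plan is \emph{optimal} if it attains this minimum. An optimal strategy almost surely uses only optimal plans. Both facts are justified in Appendix \ref{app:foc}, where we also prove the next lemma. Define
\[
H(w)=\frac{((w-K)^+)^2}{2\gamma},\quad h(w)=rw+H(w),\quad \bar w=\frac{\bar P^2}{2\beta r},\quad \alpha=\frac{r\beta}{\bar P},\quad e_\delta=(\bar w+\bar P)e^{-\alpha\delta}.
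\]

\begin{lemma}[Optimality conditions]\label{lem:foc}
For an optimal plan with $x_0>0$ there are locally absolutely continuous $\omega,Y\ge0$ and measurable $\zeta_1,\zeta_2$ with values in $[0,e_\delta]$ such that, almost everywhere,
\begin{align}
\rho&=H'(\omega-\zeta_1), & \omega'&=r\omega+H(\omega-\zeta_1)-y^2/(2\beta),\label{eq:omega}\\
y&=\min(P,Y), & Y'&=(r+\rho)Y-\rho\zeta_2 .\label{eq:Y}
\end{align}
Moreover $\omega(t)=w(t,x(t))\le\bar we^{-\alpha x(t)}$, and either $Y\le e_\delta$ throughout or $x(T)=0$. The assertions about $\omega$ and $\rho$ also hold when $x_0=0$.
\end{lemma}

The equation for $Y$ is Hotelling's rule in expectation; compare \cite{DP}. Since $K>0$, there is no exploration above the level $x_{sat}=\alpha^{-1}\log(\bar w/K)$. Under (A2) and for large $\delta$, every plan that starts before $T$ therefore has $x_0\le(n_0+2)\delta$.

We measure time by the cumulative output of a producer with unlimited reserves,
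\[
z(t)=\int_0^tP(s)/\beta\,ds .
\]
The \emph{due date} of a plan is $\xi=z(t_0)+x_0$, and its \emph{shortfall} is $D(t)=\beta^{-1}\int_{t_0}^ty$. Then
\begin{equation}\label{eq:x}
x(t)=\xi-z(t)+D(t).
\end{equation}
Let $\tau$ be the random time at which the plan ends. Whatever the price, scarcity matters only near the due date.

\begin{lemma}[Localization]\label{lem:loc}
For large $\delta$, every optimal plan with $0<x_0\le(n_0+2)\delta$ satisfies the following.
\begin{itemize}
\item[(a)] $Y(t)\le e_\delta+\bar Pe^{-\alpha x(t)}$ if $x(t)>0$, and $Y(t)\ge\bar P$ if $z(t)\ge\xi+C$.
\item[(b)] $D(t)\le C(\delta e_\delta+e^{-\alpha(\xi-z(t))})$ if $z(t)\le\xi$.
\item[(c)] $S(t)\le Ce^{-c(z(t)-\xi)}$, and $\PP(D(\tau)>g)\le Ce^{-cg}$ for $g\ge0$.
\item[(d)] $S\,\big[(y-e_\delta)^++\rho+\one_{\{x=0\}}\big]\le Ce^{-c|z-\xi|}$ almost everywhere.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:loc}.

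\subsection{An unlimited discovery at a constant price}

Fix $P_0$ with $P_0>\sqrt{2\beta rK}$. We define a reference plan on $s\in\R$ by dropping the errors $\zeta_i$ and placing exhaustion at $s=0$. For $s\ge0$ let $\hat y=P_0$ and $\hat\omega=h^{-1}(P_0^2/(2\beta))$. For $s\le0$ solve backward
\begin{equation}\label{eq:ref}
\hat\omega'=h(\hat\omega)-\hat y^2/(2\beta),\qquad \hat y'=h'(\hat\omega)\hat y .
\end{equation}
Differentiation shows that $\beta h(\hat\omega)/\hat y+\hat y/2$ is constant, so $2\beta h(\hat\omega)=2P_0\hat y-\hat y^2$. Thus the solution is global, with $0<\hat y(s)\le P_0e^{rs}$ for $s\le 0$. The identity $h'^2=r^2+2(h-rK)^+/\gamma$ gives
\[
\hat\rho:=H'(\hat\omega)=k(\hat y)-r,\qquad k(y)=\Big(r^2+\frac{(2P_0y-y^2-2\beta rK)^+}{\beta\gamma}\Big)^{1/2}.
\]
Put $\hat S(s)=\exp(-\int_{-\infty}^s\hat\rho)$ and $\hat D(s)=\beta^{-1}\int_{-\infty}^s\hat y$. Let $\hat\tau$ have survival function $\hat S$. The total shortfall and its mean are
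\[
\mathsf D_{P_0}=\hat D(\hat\tau),\qquad \ell(P_0)=\E\,\mathsf D_{P_0}.
\]
The hazard rate of $\mathsf D_{P_0}$ is $(\beta\hat\rho/\hat y)\circ\hat D^{-1}$. It is Lipschitz, vanishes near zero, and is a positive constant beyond $\hat D(0)$. Hence $\mathsf D_{P_0}$ has an exponential tail and a density in $W^{1,1}(\R)$.

\begin{lemma}[Mean shortfall]\label{lem:ell}
With $k_1=k(P_0)$,
\begin{equation}\label{eq:ell}
\ell(P_0)=\frac{P_0k_1\hat S(0)}{\beta r(k_1-r)},\qquad \hat S(0)=\exp\Big(-\int_0^{P_0}\Big(1-\frac r{k(y)}\Big)\frac{dy}y\Big).
\end{equation}
The function $\ell$ is differentiable, and $P_0\ell'(P_0)\le-\frac34\ell(P_0)$.
\end{lemma}

\begin{proof}
We have $\beta\ell=\int\hat S\hat y\,ds$. The product $\hat S\hat y$ grows at rate $r$ for $s<0$ and decays at rate $k_1-r$ for $s>0$. Together with $ds=d\hat y/(k\hat y)$ for $s<0$, this gives \eqref{eq:ell}.

Substitute $y=P_0v$ and write $\tilde k(v)=k(P_0v)$. Dominated convergence permits differentiation in $P_0$. Where $\tilde k>r$,
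\[
\frac{P_0\,\partial_{P_0}\tilde k}{v}=\frac{P_0^2(2-v)}{\beta\gamma\tilde k}\ge2\,\partial_v\tilde k .
\]
Also $P_0\,\partial_{P_0}k_1\ge(k_1^2-r^2)/k_1$. Therefore
\[
\frac{P_0\ell'}{\ell}\le1-\frac{r(k_1+r)}{k_1^2}-2\Big(1-\frac r{k_1}\Big)=-1+\frac r{k_1}-\frac{r^2}{k_1^2}\le-\frac34 .\qedhere
\]
\end{proof}

\subsection{Stability with respect to the price}

The system \eqref{eq:ref} does not contain the price, which enters only at exhaustion. This yields a Lipschitz estimate without any regularity of $P$. The proof is in Appendix \ref{app:stab}.

\begin{lemma}[Stability]\label{lem:stab}
Let $\delta$ be large, $P_0\in[P_*,\bar P]$ and $\delta^{-2}\le\eps\le\delta^{-1/2}$. Consider an optimal plan with $\sqrt\delta\le x_0\le(n_0+2)\delta$ and $\xi+\sqrt\delta\le z(T)$. Suppose that $|P-P_0|\le\eps$ almost everywhere on $I=\{t:|z(t)-\xi|\le\sqrt\delta\}$. Then
\begin{equation}\label{eq:stab}
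\big|\PP(D(\tau)>g)-\PP(\mathsf D_{P_0}>g)\big|\le C\eps e^{-cg},\qquad g\ge0 .
\end{equation}
Furthermore, there is a time $t_e$ such that $z(t_e)=\xi+\hat D(0)+O(\eps)$ and $x$ first vanishes in $[t_e,t_e+C\eps]$. For almost every $|s|\le c\sqrt\delta$,
\begin{equation}\label{eq:profiles}
\big|(y,\rho,S)(t_e+s)-(\hat y,\hat\rho,\hat S)(s)\big|\le C\eps(1+|s|).
\end{equation}
\end{lemma}

\section{Burgers limit of the equilibrium}\label{sec:burgers}

From now on $\ell$, $\ell'$, $k_1$ and $\mathsf D$ are evaluated at $P_0=P_*$ unless another price is displayed. Set
\begin{equation}\label{eq:coef}
\Delta=\delta+\ell,\qquad \nu=\tfrac12\operatorname{Var}\mathsf D>0,\qquad \chi=\frac{P_*\ell}{1+\beta},\qquad b=-\chi\ell'\ge\frac{3\ell^2}{4(1+\beta)}>0 .
\end{equation}
Let $u$ solve
\begin{equation}\label{eq:burgers}
\partial_\sigma u=\nu\,\partial_\theta^2u+b\,\partial_\theta(u^2)\quad\text{on }(0,\infty)\times\TT,\qquad u(0,\cdot)=f^\circ .
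\end{equation}
Let $\Gamma_\sigma$ be the heat kernel of $\nu\partial^2_\theta$ on $\TT$. The Cole--Hopf formula \cite{Hopf} gives
\begin{equation}\label{eq:CH}
u(\sigma,\theta)=1+\frac\nu b\,\partial_\theta\log(\Gamma_\sigma*\Psi)(\theta+2b\sigma),\qquad \Psi(\theta)=\exp\Big(\frac b\nu\int_0^\theta(f^\circ-1)\Big).
\end{equation}
The solution is continuous, has mean one, and satisfies $0\le u\le\max f^\circ$. Since $|\log\Psi|\le b/\nu$,
\begin{equation}\label{eq:decay}
\|u(\sigma,\cdot)-1\|_\infty\le Ce^{-4\pi^2\nu\sigma},\qquad\sigma\ge1,
\end{equation}
with the same $C$ for every bounded initial probability density.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Put $C_0=(n_0+2)/Q_*$ and
\[
\sigma=\sigma(t)=\frac{Q_*t}{\delta^3},\qquad \theta=\theta(t)=\frac{z(t)}{\Delta}.
\]
As $\delta\to\infty$, the following hold uniformly over all finite horizons $T$, all equilibria, all $t\in[C_0\delta,T-C_0\delta]$ and all $x\in[0,1]$:
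\begin{equation}\label{eq:main1}
\eta(t,\delta x)=\int_x^1u(\sigma,\theta+v)\,dv+o(1),\qquad \frac{R(t)}\delta=\int_0^1v\,u(\sigma,\theta+v)\,dv+o(1).
\end{equation}
With the same uniformity, for almost every such $t$ we have $\theta'(t)=Q_*/\delta+O(\delta^{-2})$ and
\begin{equation}\label{eq:main2}
\begin{gathered}
A(t)=Q_*\,u(\sigma,\theta)+o(1),\qquad \delta\,\pi(t)=\frac{r\ell}{k_1}\,u(\sigma,\theta)+o(1),\\
\delta\,(P(t)-P_*)=\delta\,(Q_*-Q(t))=\chi\,u(\sigma,\theta)+o(1).
\end{gathered}
\end{equation}
\end{theorem}

Thus discoveries and reserves can fluctuate by a fixed fraction of their size, while price and output fluctuate at order $1/\delta$.

The proof follows the due dates of the successive plans. With $D_n$ the total shortfall of the $n$-th plan, \eqref{eq:x} gives
\begin{equation}\label{eq:walk}
\xi_0=X_0,\qquad \xi_{n+1}=\xi_n+\delta+D_n,\qquad D_n\ge0 .
\end{equation}
Let $M=\sum_{n\ge0}\operatorname{Law}(\xi_n)$. This measure gives mass at most one to any interval shorter than $\delta$. For a Lipschitz function $\varphi$ with compact support put
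\[
m_\varphi(z)=\delta\int\varphi(z-\xi)\,M(d\xi).
\]
Let $\varphi_0(z)=(1-|z|)^+$ and $B=1+\max f^\circ$. Call a level $\bar z\le z(T)$ \emph{good} if $m_{\varphi_0}\le B$ on $(-\infty,\bar z]$.

\begin{prop}[Density of due dates]\label{prop:M}
For all large $\delta$, every $T<\infty$ and every equilibrium, the level $z(T)$ is good. For each $\varphi$,
\[
m_\varphi(z)=u(z/\delta^3,z/\Delta)\int\varphi+o(1),
\]
uniformly in $T$, in the equilibrium and in $z\in[(n_0+1)\delta,z(T)]$.
\end{prop}

Proposition \ref{prop:M} is proved in Appendix \ref{app:M} and Theorem \ref{thm:main} in Appendix \ref{app:main}. Up to negligible errors, a producer reacts only to prices within $\sqrt\delta$ of her due date, whereas her next due date is at least $\delta$ away. This separation lets us treat the forward--backward game as a perturbed renewal equation.

\begin{remark}[Shape of the cycles]
The function $\log(\Gamma_\sigma*\Psi)(\theta)+\theta^2/(4\nu\sigma)$ is convex, so $\partial_\theta u\ge-1/(2b\sigma)$ whatever the value of $\nu$. This limits the speed at which a boom declines. The nonlinearity steepens its onset instead: a crowded cohort meets a higher price, has a smaller mean shortfall by Lemma \ref{lem:ell}, and catches up with the producers ahead of it.
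\end{remark}

\section{Time needed to reach stationarity}\label{sec:stat}

Stationary equilibria correspond to the constant solution of \eqref{eq:burgers}. We prove the following in Appendix \ref{app:stat}.

\begin{prop}\label{prop:stat}
Assume (A1). As $\delta\to\infty$, any stationary equilibria satisfy \eqref{eq:main1} and \eqref{eq:main2} with $u\equiv1$.
\end{prop}

Consequently
\[
\mathcal E(t)=\sup_{0\le x\le1}|\eta(t,\delta x)-(1-x)|
\]
equals, up to $o(1)$, the Kolmogorov distance $\sup_x|\eta(t,x)-\tilde\eta(x)|$ to the reserves distribution $\tilde\eta$ of any stationary equilibrium.

\begin{cor}\label{cor:main}
Assume (A1), (A2) and $f^\circ\not\equiv1$, and let $\delta\to\infty$.
\begin{itemize}
\item[(i)] For $t_\delta\in[C_0\delta,T_\delta-C_0\delta]$, we have $\mathcal E(t_\delta)\to0$ if and only if $t_\delta/\delta^3\to\infty$. In particular, for $T_\delta\ge2C_0\delta$ the midpoint error $\mathcal E(T_\delta/2)$ tends to zero if and only if $T_\delta/\delta^3\to\infty$.
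\item[(ii)] For each $\bar\sigma>0$ there is $c_1>0$ with the following property. If $T_\delta\ge\bar\sigma\delta^3/Q_*$, there are $(\bar\sigma+o(1))\delta^2$ consecutive time intervals, each containing one subinterval on which $A\ge(1+c_1)Q_*$ and another on which $A\le(1-c_1)Q_*$, almost everywhere.
\item[(iii)] Suppose that the first Fourier coefficient of $\Psi$ is nonzero. Suppose also that, for stationary equilibria $\tilde\eta$ and a constant $C$ independent of $\delta$,
\[
\sup_x|\eta(t,x)-\tilde\eta(x)|\le C\big(e^{-\vartheta_\delta t}+e^{-\vartheta_\delta(T-t)}\big)\qquad\text{for all }0\le t\le T<\infty.
\]
Then $\limsup\delta^3\vartheta_\delta\le4\pi^2\nu Q_*$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\Omega(\sigma)$ be the oscillation of $(\nu/b)\log(\Gamma_\sigma*\Psi)$ over $\TT$. By \eqref{eq:CH} and \eqref{eq:main1},
\[
\tfrac12\Omega(\sigma(t))-o(1)\le\mathcal E(t)\le\Omega(\sigma(t))+o(1).
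\]
The function $\Omega$ is continuous and tends to zero at infinity. It is positive on $[0,\infty)$, because $\Psi$ is not constant and the heat flow annihilates no Fourier mode. This proves (i).

For the same reason $u(\sigma,\cdot)$ is never constant. It has mean one, so by compactness its maximum exceeds $1+2c_1$ and its minimum is below $1-2c_1$ for some $c_1>0$ and all $\sigma\le\bar\sigma$. Between the times $C_0\delta$ and $\bar\sigma\delta^3/Q_*-C_0\delta$ the phase makes $(\bar\sigma+o(1))\delta^2$ turns. During each turn $\sigma$ changes by $O(\delta^{-2})$. Now (ii) follows from \eqref{eq:main2}.

In (iii) we have $\Omega(\sigma)\ge ce^{-4\pi^2\nu\sigma}$. Taking $t=T/2=\sigma\delta^3/Q_*$ gives $\limsup\delta^3\vartheta_\delta/Q_*\le4\pi^2\nu+C'/\sigma$. Let $\sigma\to\infty$.
\end{proof}

\begin{remark}[The parabolic profile]
The examples in \cite{LY} start from a parabolic density. On $[0,n_0\delta]$ this corresponds to $f(x)=6x(n_0-x)/n_0^3$. For $\theta\in[0,1]$ we find
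\[
f^\circ(\theta)=1+\frac{6\theta(1-\theta)-1}{n_0^2},\qquad \log\Psi(\theta)=-\frac{b\,\theta(1-\theta)(1-2\theta)}{\nu n_0^2}.
\]
Hence $\int_0^1\Psi\sin(2\pi\theta)\,d\theta=2\int_0^{1/2}\sinh(\log\Psi)\sin(2\pi\theta)\,d\theta<0$. All three parts of the corollary apply.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under (A1) and (A2), a market with large discoveries remembers how its initial reserves were distributed modulo $\delta$ for order $\delta^2$ field lifetimes. Competition changes the shape of the resulting cycles at leading order, but it does not change the order of their duration. The midpoint method of \cite{LY} recovers the stationary state to leading order when $T\gg\delta^3$, and this condition cannot be weakened in general.

Our argument does not cover initial distributions with atoms, for which the price perturbation need not be small. It also uses the fixed discovery size. We expect random sizes with a spread comparable to $\delta$ to damp the echoes much faster. Describing the crossover between these regimes is an open problem.

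\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:foc}}\label{app:foc}

\emph{Dynamic programming.} First restrict both controls to $[0,\Lambda]$, where $\Lambda\ge\Lambda_0:=\max(\bar P/\beta,\bar w/\gamma)$. In the weak$^*$ topology such controls form a compact metric space, and the constraint $\int q\le x_0$ is closed. Weak$^*$ convergence implies locally uniform convergence of $x$ and $S$. Treating discounting as killing, we obtain a Markov decision problem with compact actions, a weakly continuous transition kernel and a nonnegative lower semicontinuous one-stage cost. For such a problem the minimal cost satisfies Bellman's equation and is attained by a Markov strategy \cite[Chapter 9]{BS}. Summing Bellman's inequality over the stages shows that an optimal strategy almost surely uses optimal plans. We show below that optimal plans are bounded by $\Lambda_0$, so $w$ does not depend on $\Lambda$.

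\emph{Bounds on $w$.} Clearly $w\ge0$, and $w$ is nonincreasing in $x$. Replacing $q$ by $\min(q,P/\beta)$ shows that optimal plans have $0\le y\le P$. We claim that, for $x<x'$,
\begin{equation}\label{eq:wlip}
w(t,x)\le\bar we^{-\alpha x},\qquad 0\le w(t,x)-w(t,x')\le\bar Pe^{-\alpha x}(x'-x).
\end{equation}
For the first bound, produce at rate $P/\beta$ until exhaustion and never explore. There is no loss before time $t+\beta x/\bar P$. For the second, start from $x$ and imitate an optimal strategy for $x'$, omitting production whenever reserves are zero. At most $x'-x$ units are omitted, all after time $t+\beta x/\bar P$, and each costs at most $\bar P$.

\emph{Exploration.} Fix the optimal $q$ and let $\zeta_1(t)=w(t,x(t)+\delta)\le e_\delta$. Solve the differential equation in \eqref{eq:omega} backward from $\omega(T)=0$. The interval $[0,\bar w]$ is backward invariant. If $T=\infty$, take a limit of finite-horizon solutions. Integrating $(W\omega)'$ shows that, for any $\rho$, the integral in \eqref{eq:bellman} equals
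\[
\omega(t_0)+\int_{t_0}^TW\big[K\rho+\gamma\rho^2/2+H(\omega-\zeta_1)-\rho(\omega-\zeta_1)\big]dt .
\]
The bracket is nonnegative and vanishes only at $\rho=H'(\omega-\zeta_1)\le\bar w/\gamma$. This proves \eqref{eq:omega}. The remainder of an optimal plan is optimal because $W>0$, so $\omega(t)=w(t,x(t))$.

\emph{Production.} Now fix the optimal $\rho$. Let $\tilde q$ satisfy $0\le\tilde q\le P/\beta$ and $\int\tilde q\le x_0$, with reserves path $\tilde x$. By \eqref{eq:wlip}, its cost is at most a constant plus
\[
\int_{t_0}^TW\Big[\frac{(P-\beta\tilde q)^2}{2\beta}+e_\delta\,\rho\,(x-\tilde x)^+\Big]dt,
\]
with equality at $\tilde q=q$. So $q$ minimizes this convex functional. Since $x_0>0$, the integral constraint has a Lagrange multiplier $\mu\ge0$ with $\mu x(T)=0$. The second term is continuous on $L^2(W\,dt)$ because $\int_t^TW\rho\le W(t)$. Its supporting functionals at $q$ are $\int W\rho\zeta_2(x-\tilde x)$ with $0\le\zeta_2\le e_\delta$. By the sum rule for subdifferentials, there is such a $\zeta_2$ for which $q$ minimizes
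\[
\int_{t_0}^TW\Big[\frac{(P-\beta\tilde q)^2}{2\beta}+Y\tilde q\Big]dt\quad\text{over }0\le\tilde q\le P/\beta,\qquad\text{where } W(t)Y(t)=\mu+\int_t^TW\rho\zeta_2 .
\]
Pointwise minimization gives \eqref{eq:Y}. If $\mu=0$ then $Y\le e_\delta$. \qed

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Since $Q\ge0$, we have $P\le\bar P$. Replacing $q$ by $\min(q,P^+/\beta)$ keeps a strategy feasible, and strictly raises its profit unless it changes nothing. So $\bar P-P=Q\le P^+/\beta$, which gives $P\ge P_*$.

Let $T<\infty$, and consider the laws of $(\tau_n,X^{(n)},q_n,\rho_n)_{n\ge0}$ under strategies bounded by $\Lambda_0$. They live on a product of compact metric spaces. They are characterized by the initial law, feasibility and the weakly continuous transition kernel, which are closed linear conditions. Hence they form a compact convex set.

For bounded $\phi$, the sum $\int\phi Q=\sum_n\E\int_{\tau_n}^T\phi S_nq_n$ is affine and continuous in the law. Here we use that $\PP(\tau_n<T)$ is bounded by a Poisson tail, so the series converges uniformly. Similarly the expected cost is affine and lower semicontinuous. Therefore
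\[
\int_0^Te^{-rt}\Big(\bar PQ-\tfrac12Q^2-\E\big[\tfrac\beta2q_t^2+K\rho_t+\tfrac\gamma2\rho_t^2\big]\Big)dt
\]
attains its maximum. Differentiating toward any other law shows that the maximizer is optimal at the price $P=\bar P-Q$ among strategies bounded by $\Lambda_0$. The first paragraph gives $P\in[P_*,\bar P]$, and Appendix \ref{app:foc} then removes the bound.

For two equilibria, adding the two optimality inequalities gives $\int e^{-rt}(P_1-P_2)(Q_1-Q_2)\ge0$. Since $Q_1-Q_2=P_2-P_1$, the prices agree. \qed

\subsection{Proof of Lemma \ref{lem:loc}}\label{app:loc}

By \eqref{eq:Y}, $(Y-e_\delta)'\ge(r+\rho)(Y-e_\delta)$. Suppose that $Y(t)>e_\delta$. Then $Y-e_\delta$ grows at least at rate $r$ from $t$ on, and $x(T)=0$. Production is at most $\bar P/\beta$ and stops once $Y\ge\bar P$. Hence
\[
x(t)\le\alpha^{-1}\log^+\frac{\bar P}{Y(t)-e_\delta},
\]
which is the first part of (a). This part needs no upper bound on $x_0$. Since $x\ge\xi-z$, we get
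\begin{equation}\label{eq:ybound}
y\le e_\delta+\bar Pe^{-\alpha(\xi-z)^+}.
\end{equation}
Integrating $dD=(y/P)\,dz$ gives (b), and also $D\le C+(z-\xi)^+$.

If $Y(t)<\bar P$, then $Y(t')\le e_\delta+\bar Pe^{-r(t-t')}$ for $t'\le t$. By \eqref{eq:x},
\[
z(t)-\xi\le D(t)\le C+Ce_\delta(z(t)-\xi+x_0).
\]
For large $\delta$ this bounds $z(t)-\xi$, and (a) follows.

By (A1) we can fix $K'>K$ with $h(K')<P_*^2/(2\beta)$. Suppose that $z(t)\ge\xi+C$, so that $y=P$ from $t$ on. If $\omega(t)<K'$, then by \eqref{eq:omega} $\omega$ decreases at least at a fixed speed from then on. As $\omega\ge0$, this forces $T-t\le C$. Thus $\rho\ge(K'-K-e_\delta)/\gamma\ge c$ whenever $z(t)\ge\xi+C$ and $t<T-C$. This proves the bound on $S$. The tail bound in (c) follows from $D\le C+(z-\xi)^+$.

For $z\ge\xi$, (d) follows from (c). For $z<\xi$ it follows from \eqref{eq:ybound}, from $x\ge\xi-z>0$, and from the absence of exploration above $x_{sat}$. \qed

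\subsection{Proof of Lemma \ref{lem:stab}}\label{app:stab}

Note that $I\subset[t_0,T]$ and that $e_\delta+e^{-c\sqrt\delta}\le\eps$ for large $\delta$. By Lemma \ref{lem:loc}(a) there is a unique $t_e$ with $Y(t_e)=P_0-\eps$, and $|z(t_e)-\xi|\le C$. Before $t_e$ we have $y=Y<P$, and so $x>0$. On the rest of $I$ we have $|y-P_0|\le\eps$. After $t_e+C\eps$ we have $Y\ge P_0+\eps$, and beyond $I$ we have $Y\ge\bar P$. Production therefore stops for good by time $t_e+C\eps$. Since $x(T)=0$, reserves vanish by then.

On $I\cap[t_e,T]$, equation \eqref{eq:omega} reads $\omega'=h(\omega)-h(\hat\omega(0))+O(\eps)$. Because $h'\ge r$, integrating backward gives
\[
|\omega(t)-\hat\omega(0)|\le C\eps+\bar we^{-r(\sup I-t)}\le C\eps,\qquad t_e\le t\le t_e+c\sqrt\delta .
\]
Before $t_e$, the bounded pair $(\omega,Y)$ solves the locally Lipschitz system \eqref{eq:ref} up to an error $O(e_\delta)$. There is a constant $s_1$ such that $\rho(t_e+s)=\hat\rho(s)=0$ for $s\le-s_1$. On $[-s_1,0]$, Gronwall's inequality shows that $(\omega,Y)(t_e+s)$ and $(\hat\omega,\hat y)(s)$ differ by $O(\eps)$. For $s\le-s_1$ both $Y$ and $\hat y$ grow exactly at rate $r$, so they differ by $O(\eps e^{rs})$.

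We now integrate these estimates, using $\hat D(t_0-t_e)\le Ce^{-c\sqrt\delta}$. For $t_0-t_e\le s\le c\sqrt\delta$ we obtain
\begin{equation}\label{eq:DS}
|D(t_e+s)-\hat D(s)|+|\log S(t_e+s)-\log\hat S(s)|\le C\eps(1+s^+).
\end{equation}
This completes the proof of \eqref{eq:profiles}. Also $z(t_e)-\xi=D(t_e)-x(t_e)=\hat D(0)+O(\eps)$.

Finally, $D$ is strictly increasing and $s^+\le CD(t_e+s)$. The function $g\mapsto\log\PP(\mathsf D_{P_0}>g)$ is Lipschitz, uniformly in $P_0$. By \eqref{eq:DS}, the logarithms of the two tails in \eqref{eq:stab} differ by at most $C\eps(1+g)$ for $g\le c\sqrt\delta$. Both tails are at most $Ce^{-cg}$, so \eqref{eq:stab} holds in this range after decreasing $c$. For larger $g$, each tail separately satisfies the bound in \eqref{eq:stab}. \qed

\subsection{Proof of Proposition \ref{prop:M}}\label{app:M}

We argue along arbitrary sequences of horizons and equilibria with $\delta\to\infty$, passing to subsequences freely. This gives the asserted uniformity. Let $\bar z$, depending on $\delta$, be a good level. Then $M([z,z+1])\le2B/\delta$ for $z\le\bar z-1$.

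\medskip\noindent\textbf{Step 1: from due dates to aggregates.}
Market clearing gives $(1+\beta)(P-P_*)=\E y_t$. Hence, for almost every $t<T$,
\begin{equation}\label{eq:agg}
\Big((1+\beta)(P(t)-P_*),\ \frac{A(t)}\delta,\ \pi(t)\Big)=\sum_n\E\Big[\one_{\{\tau_n\le t\}}S_n(t)\big(y_n(t),\ \rho_n(t),\ \one_{\{x_n(t)=0\}}\big)\Big].
\end{equation}
Since $\sum_n\E[\one_{\{\tau_n\le t\}}S_n(t)]=1$, Lemma \ref{lem:loc}(d) gives $P(t)-P_*\le e_\delta+C\int e^{-c|z(t)-\xi|}M(d\xi)$. Beyond $\bar z-1$ we use the trivial bound $M([z,z+1])\le1$. It follows that
\begin{equation}\label{eq:price}
0\le P(t)-P_*\le C/\delta\qquad\text{when }z(t)\le\bar z-\sqrt\delta .
\end{equation}
So Lemma \ref{lem:stab} applies, with $P_0=P_*$ and $\eps=C/\delta$, to every plan with $\sqrt\delta\le\xi_n\le\bar z-2\sqrt\delta$.

Suppose now that $2\sqrt\delta\le z(t)\le\bar z-3\sqrt\delta$, and that $m_\varphi(z(t))\to U_0\int\varphi$ for every $\varphi$. We claim that, provided $t$ avoids a null set,
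\begin{equation}\label{eq:read}
\delta(P(t)-P_*)\to\chi U_0,\qquad A(t)\to Q_*U_0,\qquad \delta\pi(t)\to(r\ell/k_1)U_0 .
\end{equation}
Multiply \eqref{eq:agg} by $\delta$. By Lemma \ref{lem:loc}(d), due dates farther than a constant $i$ from $z(t)$ contribute at most $Ce^{-ci}+o(1)$. For the others $\tau_n\le t$, and by Lemma \ref{lem:stab} the summand is
\[
\hat S(s)\big(\hat y(s),\hat\rho(s),\one_{\{s>0\}}\big)+o(1),\qquad s=\frac{z(t)-\xi_n-\hat D(0)}{Q_*},
\]
except when $|s|\le C/\delta$. The measures $\delta M(z(t)+\cdot)$ converge vaguely to $U_0$ times Lebesgue measure, so the exceptional range is negligible. With respect to $Q_*\,ds$, the three profiles have integrals $P_*\ell$, $Q_*$ and $Q_*\hat S(0)/(k_1-r)=r\ell/k_1$. This proves \eqref{eq:read}.

\medskip\noindent\textbf{Step 2: a local limit estimate.}
Let $Z_n$ be a sum of $n$ independent copies of $\delta+\mathsf D$, and let $F_n$ be its law, identified with its density for $n\ge1$. Let $\N_n$ be the Gaussian density with mean $n\Delta$ and variance $2\nu n$. Then
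\begin{equation}\label{eq:llt}
\|F_n-\N_n\|_1\to0,\qquad\|F_n'\|_1\le Cn^{-1/2},\qquad\|F_n'-\N_n'\|_1=o(n^{-1/2}).
\end{equation}
These norms do not depend on $\delta$. The first assertion is Prokhorov's local limit theorem \cite{Pro}, which holds for any density with finite variance.

For the second, write $F_1$ as a nontrivial mixture of a symmetric triangular density and another $W^{1,1}$ density. The $j$-fold convolution of the triangular density is unimodal with maximum $O(j^{-1/2})$, so its derivative has $L^1$ norm $O(j^{-1/2})$. Now expand $F_n$ binomially.

For the third, take $i=\lfloor n/2\rfloor$ and $j=n-i$, and use
\[
F_n'-\N_n'=F_i'*(F_j-\N_j)+(F_i-\N_i)*\N_j' .
\]

\medskip\noindent\textbf{Step 3: the renewal equation.}
We choose a starting level $z_0$ in one of two ways.
\begin{itemize}
\item[(I)] If $\bar z\ge2\sqrt\delta$ and $\bar z/\delta^3\to\bar\sigma\in[0,\infty)$, let $z_0=\sqrt\delta$.
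\item[(II)] If $\bar z/\delta^3\to\infty$, fix any $\bar\sigma\ge1$ and let $z_0=\bar z-\bar\sigma\delta^3$.
\end{itemize}
In Steps 4 to 6 constants may depend on $\bar\sigma$. Let $M_0$ be the restriction of $M$ to $[z_0,\infty)$, and let $\mu$ be the law of the first due date in $[z_0,\infty)$. Define
\[
J(z)=\delta^2\sum_n\E\Big[\one_{\{z_0\le\xi_n\le\bar z-\delta/2\}}\Big(\PP(D_n>g\mid\G_n)-\PP(\mathsf D>g)\Big)\Big|_{g=z-\xi_n-\delta}\Big].
\]
By \eqref{eq:stab} and the bound on $M$, we have $|J|\le C$. By \eqref{eq:walk},
\[
M_0=\mu+F_1*M_0-\delta^{-2}J'
\]
as distributions on $(-\infty,\bar z+\delta/2)$. All terms are supported in $[z_0,\infty)$ and $F_1$ is supported in $[\delta,\infty)$, so the equation can be iterated. For fixed $\varphi$, large $\delta$ and $z_0+\sqrt\delta\le z\le\bar z$, this gives
\begin{equation}\label{eq:duh}
m_\varphi(z)=\delta\sum_{n=0}^{\bar n}(F_n*\varphi*\mu)(z)-\frac1\delta\sum_{n=0}^{\bar n}(F_n*\varphi'*J)(z)=:I_1-I_2,
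\end{equation}
where $\bar n=\lceil(\bar z-z_0)/\delta\rceil+1=(\bar\sigma+o(1))\delta^2$.

To fold the line, write $z=\Delta(j_0+j+\theta)$ with $j_0=\lfloor z_0/\Delta\rfloor$, $j\in\mathbb Z$ and $\theta\in[0,1)$. In the rest of this proof $\sigma=(z-z_0)/\delta^3=j/\delta^2+o(1)$. Put
\[
\tilde J(\sigma',\theta')=J\big(\Delta(j_0+\lfloor\sigma'\delta^2\rfloor+\theta')\big),\qquad\theta'\in[0,1).
\]
Let $\tilde\mu$ be the image of $\mu$ under $\xi\mapsto\xi/\Delta\bmod1$. Let $\Gamma^\R_\sigma$ be the centered Gaussian density of variance $2\nu\sigma$, whose periodization is $\Gamma_\sigma$.

\medskip\noindent\textbf{Step 4: the term $I_1$.}
We use two observations. First, $\sum_nF_n$ gives mass at most one to intervals shorter than $\delta$. Second, let $|\psi|\le C$ and let $\psi$ be supported within $C\delta$ of $z_0$. Since $\operatorname{Var}Z_n\le C\delta^2$ for $n\le\bar n$, Chebyshev's inequality gives, for large $i$,
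\begin{equation}\label{eq:cheb}
\sum_{n\le\bar n,\ |n-j|>i}|(F_n*\psi)(z)|\le\sum_{|n-j|>i}\frac C{(n-j)^2}\le\frac Ci .
\end{equation}

In case (II), Lemma \ref{lem:loc}(c) gives
\[
\mu((z_0+2\delta,\infty))\le C\int_{\xi<z_0}e^{-c(\delta+z_0-\xi)}M(d\xi)\le Ce^{-c\delta}.
\]
By the first observation we may discard this part of $\mu$. Since $\mu\le M$, the remaining $\psi=\delta\varphi*\mu$ is bounded, and \eqref{eq:cheb} applies. Suppose that $\sigma$ is bounded away from zero. In the terms with $|n-j|\le i$ we may then replace $F_n$ by $\N_n$, by \eqref{eq:llt}. Moreover
\begin{equation}\label{eq:scale}
\N_n(v)=\Delta^{-1}\Gamma^\R_{n/\Delta^2}(v/\Delta-n).
\end{equation}
Letting $\delta\to\infty$ and then $i\to\infty$, we obtain $I_1=(\Gamma_\sigma*\tilde\mu)(\theta)\int\varphi+o(1)$.

In case (I),
\[
\mu=\operatorname{Law}(\xi_0)-\operatorname{Law}(\xi_0;\xi_0<\sqrt\delta)+\operatorname{Law}(\xi_1;\xi_0<\sqrt\delta).
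\]
Since $f$ is continuous and $f(0)=0$, Lemma \ref{lem:loc}(c) shows that the last two measures give $[v,v+1]$ mass at most $o(\delta^{-1})e^{-c\operatorname{dist}(v,[0,2\delta])}$. By the first observation they contribute $o(1)$. By that observation and the uniform continuity of $f$,
\[
I_1=\sum_{n=0}^{\bar n}\E f\Big(\frac{z-Z_n}\delta\Big)\int\varphi+o(1)=\sum_{i\le j}(\Gamma^\R_\sigma*f)(\theta+i)\int\varphi+o(1).
\]
The second equality uses \eqref{eq:cheb} and the central limit theorem, or Chebyshev's inequality when $\sigma\to0$. The last sum is at most $\max f^\circ$. If $z\ge(n_0+1)\delta$, then $j\ge n_0$, and along a subsequence either $j\to\infty$ or $\sigma\to0$. In both situations the sum equals $(\Gamma_\sigma*f^\circ)(\theta)+o(1)$.

\medskip\noindent\textbf{Step 5: the term $I_2$.}
The term $n=0$ is $O(1/\delta)$. By \eqref{eq:llt}, and because $\|\varphi*\N_n'-\N_n'\int\varphi\|_1\le C/n$,
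\[
I_2=\frac1\delta\sum_{n=1}^{\bar n}(\N_n'*J)(z)\int\varphi+o(1).
\]
By \eqref{eq:scale}, the factor multiplying $\int\varphi$ equals
\[
\frac1{\delta\Delta}\sum_{j'\ge0}\sum_{n=1}^{\bar n}\int_0^1(\Gamma^\R_{n/\Delta^2})'(j-j'-n+\theta-\theta')\,\tilde J(j'/\delta^2,\theta')\,d\theta' .
\]
For any $\sigma_0>0$, the terms with $n\le\sigma_0\delta^2$ contribute at most $C\sqrt{\sigma_0}$. In the others, Gaussian tails allow us to keep $|j-j'-n|$ bounded, and then $n/\Delta^2=\sigma-j'/\delta^2+o(1)$. The sum over $n$ periodizes the kernel, and the sum over $j'$ is a Riemann sum of mesh $\delta^{-2}$. Letting $\sigma_0\downarrow0$, we get, uniformly in $z$,
\[
I_2=\int_0^\sigma\big(\partial_\theta\Gamma_{\sigma-\sigma'}*\tilde J(\sigma',\cdot)\big)(\theta)\,d\sigma'\int\varphi+o(1).
\]
In particular $|I_2|\le C\sqrt\sigma+o(1)$.

Pass to a subsequence along which $\tilde J\to J_\infty$ weakly$^*$ in $L^\infty$ and $\tilde\mu\to\mu_\infty$ weakly. In case (I), $\mu_\infty$ has density $f^\circ$. Define
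\begin{equation}\label{eq:U}
U(\sigma,\cdot)=\Gamma_\sigma*\mu_\infty-\int_0^\sigma\partial_\theta\Gamma_{\sigma-\sigma'}*J_\infty(\sigma',\cdot)\,d\sigma' .
\end{equation}
The kernels $\one_{\{\sigma'<\sigma\}}\partial_\theta\Gamma_{\sigma-\sigma'}(\theta-\theta')$ depend continuously on $(\sigma,\theta)$ in $L^1(d\sigma'\,d\theta')$. So $U$ is continuous for $\sigma>0$, and
\begin{equation}\label{eq:conv}
m_\varphi(z)=U(\sigma,\theta)\int\varphi+o(1)
\end{equation}
uniformly for $z\le\bar z$ with $\sigma$ bounded away from zero. In case (I) this holds on all of $[(n_0+1)\delta,\bar z]$. Since $\bar z$ is good, $0\le U\le B$ on $(0,\bar\sigma]\times\TT$.

\medskip\noindent\textbf{Step 6: identification of the flux.}
Suppose that $\bar\sigma>0$. We regard functions of $(\sigma,\theta)$ as functions of $z$. By \eqref{eq:read} and \eqref{eq:conv},
\[
\delta(P(t)-P_*)=\chi U(z(t))+o(1),
\]
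uniformly for $\sigma$ in compact subsets of $(0,\bar\sigma)$. Across a window of width $2\sqrt\delta$, the function $U$ changes by $o(1)$. So Lemma \ref{lem:stab} applies a second time, now with $P_0=P_*+\chi U(\xi_n)/\delta$ and $\eps=o(1/\delta)$. Integrating \eqref{eq:stab} gives, in the same range,
\begin{equation}\label{eq:drift}
\E[D_n\mid\G_n]-\ell=\ell(P_0)-\ell(P_*)+o(1/\delta)=-b\,U(\xi_n)/\delta+o(1/\delta).
\end{equation}

Let $\Phi$ be smooth with compact support in $(0,\bar\sigma)\times\TT$. Moving from $\xi$ to $\xi+\delta+g$ changes the phase by $(g-\ell)/\Delta$ modulo one. It therefore changes $\Phi$ by $O((1+g)/\delta)$. There are $O(\delta^2)$ due dates in $[z_0,\bar z]$. Using \eqref{eq:stab} with $P_0=P_*$, then \eqref{eq:drift}, and then \eqref{eq:conv}, we obtain
\begin{align*}
\iint\Phi\tilde J\,d\sigma\,d\theta&=\frac1{\delta^2\Delta}\int\Phi J\,dz+o(1)=\frac1\Delta\sum_n\E\big[\Phi(\xi_n)(D_n-\ell)\big]+o(1)\\
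&=-\frac b{\delta\Delta}\int\Phi U\,dM+o(1)=-\frac b{\delta^2\Delta}\int\Phi U\,m_{\varphi_0}\,dz+o(1)\longrightarrow-b\iint\Phi U^2\,d\sigma\,d\theta .
\end{align*}
Thus $J_\infty=-bU^2$ on $(0,\bar\sigma)\times\TT$. By \eqref{eq:U}, $U$ is a bounded mild solution of Burgers' equation on $[0,\bar\sigma]$. Its initial value $\mu_\infty$ is a probability measure, and has density at most $B$ because it is the weak limit of $U(\sigma,\cdot)$ as $\sigma\downarrow0$. Bounded mild solutions are unique, by $\|\partial_\theta\Gamma_\sigma\|_1\le C\sigma^{-1/2}$ and Gronwall's inequality. So $U$ is the Cole--Hopf solution with initial value $\mu_\infty$.

\medskip\noindent\textbf{Step 7: all levels are good.}
In case (I) we have $U=u$ on $[0,\bar\sigma]$. In case (II), \eqref{eq:decay} gives $|U(\bar\sigma,\cdot)-1|\le Ce^{-4\pi^2\nu\bar\sigma}$ with $C$ independent of $\bar\sigma$. Here $\bar\sigma$ is arbitrarily large, and $u(\bar z/\delta^3,\cdot)\to1$. Therefore every sequence of good levels $\bar z\ge(n_0+1)\delta$ satisfies
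\begin{equation}\label{eq:final}
m_\varphi(\bar z)-u(\bar z/\delta^3,\bar z/\Delta)\int\varphi\to0 .
\end{equation}
Moreover, every sequence of good levels satisfies $\limsup m_{\varphi_0}(\bar z)\le\max f^\circ=B-1$. For $\bar z\ge(n_0+1)\delta$ this follows from \eqref{eq:final}. For $2\sqrt\delta\le\bar z\le(n_0+1)\delta$ it follows from Steps 4 and 5. For smaller $\bar z$ only $\xi_0$ contributes, so $m_{\varphi_0}\le\max f$.

Suppose that $z(T)$ is not good along some sequence. By continuity, the largest good level then has $m_{\varphi_0}(\bar z)=B$, a contradiction. So for large $\delta$ all levels up to $z(T)$ are good, and \eqref{eq:final} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For $t\in[C_0\delta,T-C_0\delta]$ we have $(n_0+2)\delta\le z(t)\le z(T)-2\delta$. By Proposition \ref{prop:M}, \eqref{eq:price} holds with $\bar z=z(T)$. This gives the estimate for $\theta'$, and also $z(t)/\delta^3=\sigma(t)(1+O(1/\delta))$. Since $u$ is continuous and tends to one at infinity, we may replace $z(t)/\delta^3$ by $\sigma(t)$ in Proposition \ref{prop:M}. Now \eqref{eq:main2} follows from \eqref{eq:read}.

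For \eqref{eq:main1}, fix $0<v_1<v_2<1$ and let $V=[z(t)+v_1\delta,z(t)+v_2\delta]$. At most one due date lies in $V$. By Proposition \ref{prop:M}, the probability that one does is
\[
M(V)=\int_{v_1}^{v_2}u(\sigma,\theta+v)\,dv+o(1).
\]
If $\xi_n\in V$, then $n\ge1$ and $\xi_{n-1}\le z(t)-(1-v_2)\delta$. By Lemma \ref{lem:loc}(c),
\[
\sum_n\PP(\xi_n\in V,\ \tau_n>t)\le C\int_{\xi\le z(t)-(1-v_2)\delta}e^{-c(z(t)-\xi)}M(d\xi)\to0 .
\]
If $\xi_n\in V$ and $\tau_n\le t$, then $x_n\ge v_1\delta>x_{sat}$ up to time $t$, so $\tau_{n+1}>t$. In that case $X_t=\xi_n-z(t)+o(1)$ by \eqref{eq:x} and Lemma \ref{lem:loc}(b).

The function $u(\sigma,\theta+\cdot)$ is a probability density on $[0,1]$ bounded by $\max f^\circ$. Since $v_1,v_2$ are arbitrary, the formula for $\eta$ follows, uniformly in $x$. The formula for $R$ follows because $X_t/\delta\le n_0+2$. \qed

\subsection{Proof of Proposition \ref{prop:stat}}\label{app:stat}

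The price is a constant $P\in[P_*,\bar P]$, and Section \ref{sec:field} applies with $T=\infty$. The first discovery comes in finite time almost surely. For $0<X_0\le(n_0+2)\delta$ this is Lemma \ref{lem:loc}(c), whose proof also covers $X_0=0$. For larger $X_0$, the first bound of Lemma \ref{lem:loc}(a) keeps production bounded below until reserves enter that range.

Every later plan starts with reserves in $[\delta,\delta+x_{sat}]$. Lemma \ref{lem:stab} applies to it with $P_0=P$ and $\eps=\delta^{-2}$. Together with Lemma \ref{lem:loc} and \eqref{eq:x}, this gives the following conditional means over one stage, with the reference plan taken at price $P$:
\begin{gather*}
\E\int dt=\frac{\beta\delta}P+O(1),\qquad \E\int\one_{\{X_t\ge\delta x\}}dt=\frac{\beta\delta(1-x)}P+O(1),\qquad\E\int\rho\,dt=1,\\
\E\int y\,dt=\beta\ell(P)+o(1),\qquad \E\int\one_{\{X_t=0\}}dt=\frac{\hat S(0)}{k_1-r}+o(1).
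\end{gather*}
For fixed $\delta$ these integrals have bounded conditional second moments. By the martingale law of large numbers, the upper and lower long-run time averages are the corresponding ratios, up to the displayed errors. The integrands are bounded, so by stationarity and Fatou's lemma their expectations obey the same estimates. In particular,
\[
(1+\beta)(P-P_*)=\E y_t=\frac{P\ell(P)+o(1)}\delta .
\]
Hence $P\to P_*$ and $\delta(P-P_*)\to\chi$. The other ratios give $A\to Q_*$, $\delta\,\pi(t)\to r\ell/k_1$ and $\eta(t,\delta x)\to1-x$. Stationary reserves are at most $\delta+x_{sat}$, so $R/\delta\to1/2$. \qed

\end{document}
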